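\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{longtable}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\NSG}{\mathsf{NSG}}
\newcommand{\OG}{\mathsf{OG}}
\newcommand{\PG}{\mathsf{PG}}
\newcommand{\HG}{\mathsf{HG}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}
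\newcommand{\dP}{d_{\mathsf{P}}}
\newcommand{\PC}{\textnormal{\textsc{Pure-Circuit}}}
\newcommand{\Nash}{\textnormal{\textsc{Nash}}}
\newcommand{\SubNash}{\textnormal{\textsc{SubNash}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[How large can a simple component be?]
{Decomposition of games: how large can a simple component be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{CMOP} split finite games into potential, harmonic, and nonstrategic components, and \citet{APSV} embed this splitting in a weighted family. We show that the dimension of the potential games is a threshold for linear spaces of simple games, in two senses.

First, suppose that every game in a linear space has a pure equilibrium, and that each strategy profile is the only pure equilibrium of some game in the space. Then the space has at most the dimension of the potential games. Equality holds exactly for the spaces of rescaled potential games of Abdou et al.\ and for their limits. This determines all ways of writing the space of games as the sum of a subspace with pure equilibria and a subspace whose pure equilibria occur only under complete indifference.

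Second, fix $\delta>0$ and the number $n$ of players, and give each player $m$ strategies. Computing equilibria of subgames, to inverse-polynomial accuracy, is $\PPAD$-complete in \emph{every} family of linear spaces with efficiently computable bases and dimension at least $m^{n}+m^{n-1+\delta}$. For each constant $K$, it is polynomial in some such family of dimension at least $m^{n}+Km^{n-1}$.
\end{abstract}

\maketitle

%----------------------------------------------------------------------
\section{Introduction}

A decomposition of games is useful when its components are easier to analyze than an arbitrary game. In the decomposition of \citet{CMOP}, the potential component always has a pure equilibrium and the harmonic component, ties aside, never has one. In the decomposition of \citet{KK}, a two-player game is the sum of a common-interest game and a zero-sum game, each solvable in polynomial time. \citet{APSV} showed that the first decomposition respects neither duplication of strategies nor rescaling of payoffs, and they repaired this by passing to a family of decompositions. In their family the gain of a deviating player is multiplied by a positive weight, which may depend on the strategies of her opponents. The weights form a \emph{co-measure vector} $\gamma$, and potential games become \emph{$\gamma$-potential games}.

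These constructions start from classes of games already known to be simple, and nothing in them excludes a better choice. Consider first $2\times2$ games. Up to a nonstrategic term, each of them has the form
\begin{center}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|cc|cc|}
\multicolumn{1}{r}{}&\multicolumn{2}{c}{$s^{2}$}&\multicolumn{2}{c}{$t^{2}$}\\
\cline{2-5}
$s^{1}$&$0$&$d$&$c$&$0$\\
\cline{2-5}
$t^{1}$&$a$&$0$&$0$&$b$\\
\cline{2-5}
\end{tabular}
\medskip
\end{center}
where $a,b,c,d$ are the gains of the successive deviators around the square. The game is a potential game when $a+b+c+d=0$. It has no pure equilibrium exactly when the four gains are all positive or all negative. Hence the hyperplanes that guarantee a pure equilibrium are
\[
\gamma_{1}a+\gamma_{2}b+\gamma_{3}c+\gamma_{4}d=0,\qquad \gamma\ge0,\ \gamma\ne0 .
\]
Positive coefficients give the $\gamma$-potential games, and vanishing coefficients give their limits. For instance, $a+c=0$ says that the incentives of the row player do not depend on the column player. In larger games this reasoning is not available. Existence of a pure equilibrium is not inherited by subgames, and a linear space could conceivably guarantee it for reasons unrelated to any potential.

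Consider next the computation of mixed equilibria. Common-interest games and zero-sum games each account for half of the $2m^{2}$ dimensions of $m\times m$ games. Can some linear space take up $51\%$ of the dimensions while its games, and their subgames, remain tractable? Can three-player games be split into two such spaces?

We study how large a linear space of simple games can be, without prescribing its form. For both meanings of ``simple'' above, the answer is governed by the dimension $\dP$ of the potential games. With $n$ players and $m$ strategies each, $\dP=m^{n}+nm^{n-1}-1$, whereas the whole space has dimension $nm^{n}$.

\begin{enumerate}[1.,leftmargin=*]
\item \emph{Pure equilibria} (Theorem~\ref{th:pure}). Fix any finite strategy sets. Suppose that all games in a linear space have a pure equilibrium, and that each profile is the only pure equilibrium of one of them. Then the dimension is at most $\dP$. It equals $\dP$ if and only if the space is a space of $\gamma$-potential games or a limit of such spaces, and we describe the limits explicitly. Thus the co-measures of \citet{APSV} are forced by a problem that mentions neither potentials nor scalings.

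\item \emph{All decompositions} (Theorem~\ref{th:decomp}). We determine all pairs of subspaces, containing the nonstrategic games and spanning the space of games, such that the first guarantees pure equilibria and the second admits them only where all players are completely indifferent. The first subspace is one of those just described. The second is harmonic for a system of positive rates on deviations. No inner product and no invariance axiom is assumed.

\item \emph{Computation} (Theorem~\ref{th:hard}). Fix $n\ge2$ and $\delta>0$. In every family of linear spaces with efficiently computable bases and dimension at least $m^{n}+m^{n-1+\delta}$, finding approximate equilibria of subgames is $\PPAD$-complete. If the spaces allow arbitrary taxes on a player's own strategies, this holds for the games themselves. The exponent $n-1$ is optimal (Proposition~\ref{pr:easy}). It follows that, unless $\PPAD=\FP$, an efficiently described linear decomposition whose components have tractable subgames needs at least $n$ components besides the nonstrategic one (Corollary~\ref{co:count}). This is the number used by the trivial decomposition into one-person decision problems.
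\end{enumerate}

\subsection{Related literature}

Potential games are due to \citet{MS}. Besides the papers above, linear decompositions of games were proposed by \citet{San} and \citet{HRB}, among others. The weighted harmonic games of \citet{APSV} are the setting of the recurrence results of \citet{LMPPP}. \citet{TC} characterize, among transformations acting separately on each payoff entry, those that preserve equilibria. These works study given classes or given kinds of transformation, whereas we quantify over all subspaces.

The closest results to Theorem~\ref{th:pure} show that potentials are necessary for pure equilibria in resource allocation. \citet{CRV} and \citet{GMW} prove this for cost-sharing rules, and \citet{HK} characterize the cost functions that guarantee pure equilibria in weighted congestion games. In those papers a rule must work for all configurations of resources and strategy sets, and the proofs exploit this freedom to build counterexamples. Here the strategy sets are fixed and the subspace is arbitrary. Our limit spaces have lexicographic potentials, like the games generated by the generalized weighted Shapley values in \citet{GMW}. The form of the statement is modeled on the theorem of \citet{Ger} on linear spaces of nilpotent matrices. The proof begins with a generic-transversal argument in the spirit of \citet{Rado}. One later step, Lemma~\ref{le:levels}, is a signed version, for graphs, of results on weak maps \citep{Lucas} and unique representability \citep{BL} of matroids. We prove it directly.

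Computing an equilibrium is $\PPAD$-complete \citep{DGP,CDT09}. Hardness has since been established for many particular classes, including sparse games \citep{CDT06,BFGS}, games of constant rank \citep{Mehta}, and two-team zero-sum games \citep{APSY,BCCH}. Games of rank one are tractable \citep{AGMSS}. We know of no earlier result that derives hardness from the dimension of a class alone. Our reduction starts from the $\PC$ problem of \citet{DFHM} and uses imitation games \citep{MT}. It also needs short subdivisions in sparse graphs, a subject that goes back to \citet{KP}; see \citet{Tomon} for stronger existence results. We prove the algorithmic version that we need by the density-increment method of \citet{KS}.

\subsection{Structure of the paper}

Section~\ref{se:pure} treats pure equilibria and classifies decompositions. Section~\ref{se:comp} treats computation. The proofs are collected in Appendix~\ref{ap:proofs}, and Appendix~\ref{ap:symbols} lists the main symbols.

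%----------------------------------------------------------------------
\section{Components with pure equilibria}\label{se:pure}

\subsection{Notation and definitions}\label{ss:notation}

There are $n\ge2$ players. Player $i$ has a finite strategy set $S^{i}$ with at least two elements, and $S=\prod_{i}S^{i}$. A \emph{game} is a vector $g=(g^{1},\dots,g^{n})$ of functions $g^{i}\colon S\to\R$. The vector space of games is $\G$.

A \emph{line} of player $i$ is a set $\ell=S^{i}\times\{s^{-i}\}$. Two distinct profiles are \emph{adjacent} if they lie on a common line. This defines a connected graph $\Gamma=(S,E)$. If $s$ and $t$ lie on a line of player $i$, the \emph{gain} from $s$ to $t$ is
\[
\Delta_{st}(g)=g^{i}(t)-g^{i}(s).
\]
A profile $s$ is a \emph{pure equilibrium} if $\Delta_{st}(g)\le0$ for every $t$ adjacent to $s$. It is a profile of \emph{complete indifference} if all these gains vanish. A game has the \emph{finite improvement property} if there is no cycle along which all gains are positive. Such a game has a pure equilibrium.

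A game is \emph{nonstrategic} if all its gains vanish. It is an \emph{own-action game} if each $g^{i}$ depends only on $s^{i}$. These games form subspaces $\NSG$ and $\OG$. For $\Psi\colon S\to\R$ we write $d_{st}\Psi=\Psi(t)-\Psi(s)$. An \emph{ordinal potential} of $g$ is a function $\Psi$ such that $d_{st}\Psi$ and $\Delta_{st}(g)$ have the same sign for all adjacent $s,t$.

\begin{definition}[\citealp{APSV}]
A \emph{co-measure vector} $\gamma$ assigns a number $\gamma(\ell)=\gamma^{i}(s^{-i})>0$ to each line $\ell=S^{i}\times\{s^{-i}\}$. A game is \emph{$\gamma$-potential} if there is $\Psi\colon S\to\R$ with $\gamma(\ell)\Delta_{st}(g)=d_{st}\Psi$ for every line $\ell$ and all $s,t\in\ell$. These games form a subspace $\PG(\gamma)$.
\end{definition}

The choice $\gamma\equiv1$ gives the exact potential games. Each $\PG(\gamma)$ has dimension
\[
\dP=|S|-1+\dim\NSG .
\]

\subsection{Hierarchical potential games}\label{ss:hier}

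When the weights of different lines have different orders of magnitude, the potential breaks into layers.

\begin{definition}\label{de:hier}
Let $\gamma$ be a co-measure vector, and let $\lambda$ assign to each line a \emph{level} in $\{1,\dots,r\}$. The \emph{hierarchical potential space} $\PG(\gamma,\lambda)$ consists of the games $g$ for which there are $\Psi_{1},\dots,\Psi_{r}\colon S\to\R$ such that, for each $k$,
\begin{enumerate}[(i)]
\item $\Psi_{k}$ is constant on every line of level less than $k$;
\item $\gamma(\ell)\Delta_{st}(g)=d_{st}\Psi_{k}$ for every line $\ell$ of level $k$ and all $s,t\in\ell$.
\end{enumerate}
\end{definition}

\begin{example}
If $\lambda$ is constant, then $\PG(\gamma,\lambda)=\PG(\gamma)$. Now let $n=2$ and $\gamma\equiv1$, and give level $1$ to the lines of player $2$ and level $2$ to those of player $1$. Then $\PG(\gamma,\lambda)$ consists of the games in which the gains of player $1$ do not depend on $s^{2}$, the payoff of player $2$ being arbitrary.
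\end{example}

\begin{proposition}\label{pr:hier}
Every hierarchical potential space has dimension $\dP$, and its games have the finite improvement property. It is a limit, in the Grassmannian of $\G$, of spaces of the form $\PG(\gamma)$.
\end{proposition}

\subsection{The largest spaces with pure equilibria}\label{ss:largest}

\begin{definition}
A subspace $V\subset\G$ \emph{guarantees pure equilibria} if every game in $V$ has one. It has \emph{full range} if every profile is the only pure equilibrium of some game in $V$.
\end{definition}

Full range says that the class does not exclude any outcome in advance. It holds whenever $\OG\subset V$, since own-action games can make any profile strictly dominant.

\begin{theorem}\label{th:pure}
Let $V\subset\G$ be a subspace that guarantees pure equilibria and has full range. Then $\dim V\le\dP$, with equality if and only if $V$ is a hierarchical potential space. Conversely, every hierarchical potential space guarantees pure equilibria and has full range.
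\end{theorem}

The hypothesis concerns only the existence of an equilibrium in the whole game. In the extremal case, existence in all subgames and convergence of all improvement paths follow from it. To prove the theorem, we combine the gains at each profile into one linear form. Existence of equilibria forces a nonnegative relation among these $|S|$ forms. In the extremal case the relation is unique, and its coefficients are determinants of constant sign. Reversing a cycle changes the sign of such a determinant, so only spanning trees can contribute. The potentials are then reconstructed from a spanning tree.

\begin{remark}
Full range cannot be omitted. The $m\times m$ games in which a given profile is one of complete indifference guarantee pure equilibria. They form a space of dimension $2(m-1)^{2}+\dim\NSG$, which exceeds $\dP$ for $m\ge4$.
\end{remark}

Under stronger requirements on the individual games, full range is no longer needed.

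\begin{corollary}\label{co:ordinal}
Let $V\subset\G$ be a subspace.
\begin{enumerate}[\upshape(a)]
\item If all games in $V$ have the finite improvement property, then $\dim V\le\dP$, with equality if and only if $V$ is a hierarchical potential space.
\item If all games in $V$ have an ordinal potential, then $\dim V\le\dP$, with equality if and only if $V=\PG(\gamma)$ for some $\gamma$.
\item $V$ is a hierarchical potential space if and only if it is a limit of spaces $\PG(\gamma)$.
\end{enumerate}
\end{corollary}

\subsection{Classification of decompositions}\label{ss:decomp}

\begin{definition}
A system of \emph{rates} $q$ assigns a number $q_{st}>0$ to every ordered pair of adjacent profiles. It is \emph{balanced} if
\[
\sum_{t\in\ell\setminus\{s\}}q_{st}=\sum_{t\in\ell\setminus\{s\}}q_{ts}
\qquad\text{for every line $\ell$ and every $s\in\ell$.}
\]
We write $\HG(q)$ for the space of games such that $\sum_{t}q_{st}\Delta_{st}(g)=0$ for all $s\in S$.
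\end{definition}

Unit rates give the harmonic games of \citet{CMOP}. The $(\mu,\gamma)$-harmonic games of \citet{APSV}, where $\mu^{i}$ is a positive measure on $S^{i}$, correspond to
\[
q_{st}=\gamma^{i}(s^{-i})\,\mu^{i}(t^{i})\prod_{j}\mu^{j}(s^{j})
\qquad\text{for $s,t$ on a line of player $i$.}
\]
These rates are symmetric, hence balanced.

\begin{theorem}\label{th:decomp}
Let $P$ and $H$ be subspaces of $\G$ that contain $\NSG$. The following are equivalent.
\begin{enumerate}[\upshape(a)]
\item We have $P+H=\G$, the space $P$ guarantees pure equilibria, and every pure equilibrium of a game in $H$ is a profile of complete indifference.
\item $P$ is a hierarchical potential space and $H=\HG(q)$ for some balanced rates $q$.
\end{enumerate}
If they hold, then $P\cap H=\NSG$.
\end{theorem}

Condition (a) contains no assumption on dimension, range, or directness of the sum. In particular, any linear rule that subtracts a harmonic game from each game, and always leaves a game with a pure equilibrium, leaves a hierarchical potential game. When each player has two strategies, balanced rates are symmetric and therefore form a co-measure vector. In that case the theorem returns exactly the two families of \citet{APSV}, with independent co-measures, together with the limits of the potential family.

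%----------------------------------------------------------------------
\section{Components with computable equilibria}\label{se:comp}

\subsection{The computational problem}

In this section $n\ge2$ is fixed and $S^{i}=\{1,\dots,m\}$ for all $i$. We write $\G_{m}$ for the space of games. A \emph{subgame} is the restriction of a game to a product of nonempty subsets of the strategy sets. A mixed profile is an \emph{$\varepsilon$-equilibrium} if every strategy played with positive probability is within $\varepsilon$ of a best response. This is the well-supported notion. Up to a polynomial change of accuracy, it is computationally equivalent to the usual one \citep{DGP}.

\begin{definition}
A family $\V=(V_{m})$ of subspaces $V_{m}\subset\G_{m}$ is \emph{explicit} if a rational basis of $V_{m}$ can be computed in time polynomial in $m$. The problem $\Nash(\V)$ asks for an $m^{-2}$-equilibrium of a given game in $V_{m}$ with rational payoffs in $[-1,1]$. The problem $\SubNash(\V)$ asks for an $m^{-2}$-equilibrium of a given subgame of such a game.
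\end{definition}

Both problems belong to $\PPAD$ \citep{DGP}. For common-interest games and for two-player zero-sum games, both are solvable in polynomial time. Without subgames or own-action payoffs, dimension says nothing about complexity. Indeed, the games for which the uniform profile is an equilibrium form a subspace of codimension only $n(m-1)$.

\subsection{The threshold}\label{ss:threshold}

\begin{theorem}\label{th:hard}
Let $\delta>0$, and let $\V$ be an explicit family such that
\[
\dim V_{m}\ge m^{n}+m^{n-1+\delta}\qquad\text{for all large $m$.}
\]
Then $\SubNash(\V)$ is $\PPAD$-complete. If in addition $\OG\subset V_{m}$ for all $m$, then $\Nash(\V)$ is $\PPAD$-complete.
\end{theorem}

No symmetry is assumed, and the spaces for different values of $m$ need not be related. The term $m^{n-1+\delta}$ cannot be replaced by any constant multiple of $m^{n-1}$, unless $\PPAD=\FP$.

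\begin{proposition}\label{pr:easy}
For every positive integer $K$ there is an explicit family with $\OG\subset V_{m}$ and $\dim V_{m}\ge m^{n}+Km^{n-1}$ for $m\ge K$, in which an exact equilibrium of every subgame can be computed in polynomial time.
\end{proposition}

\begin{corollary}\label{co:count}
Let $r<n$, and let $\V^{1},\dots,\V^{r}$ be explicit families such that
\[
\G_{m}=V_{m}^{1}+\dots+V_{m}^{r}+\NSG\qquad\text{for all $m$.}
\]
Then the problems $\SubNash(\V^{1}),\dots,\SubNash(\V^{r})$ cannot all be solved in polynomial time, unless $\PPAD=\FP$.
\end{corollary}

With $r=n$ one can take $V_{m}^{i}$ to be the games in which only player $i$ has nonzero payoffs. For $n=2$, Theorem~\ref{th:hard} shows that the two components of \citet{KK} have, up to lower-order terms, the largest dimension compatible with tractable subgames. For $n\ge3$, it shows that every explicit complement of the potential games has hard subgames. The theorem has no converse, since small spaces can also be hard. Two-team zero-sum games, for example, form a space of dimension $m^{n}$.

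\subsection{A quantitative version}\label{ss:quant}

An instance of $\PC$ consists of $k$ nodes and a list of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}[leftmargin=2em]
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is $\PPAD$-complete \citep[Theorem~2.1]{DFHM}.

\begin{theorem}\label{th:quant}
There are an absolute constant $C$ and, for each $n$, a polynomial-time algorithm with the following property. Its input is an instance of $\PC$ with $k$ nodes and a rational basis of a subspace $V\subset\G_{m}$ such that
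\[
\dim V\ge m^{n}+Cn^{2}k^{7}(\log_{2}m)^{17}\,m^{n-1}.
\]
Its output is a game in $V$ with payoffs in $[-1,1]$ and a subgame of it. Every $m^{-2}$-equilibrium of this subgame yields, in polynomial time, a solution of the instance. If $\OG\subset V$, the subgame can be taken to be the whole game.
\end{theorem}

We have not tried to optimize the exponents. The proof has three steps. Excess dimension produces many profiles at which the payoffs of two players can be set independently, and random sampling makes these choices almost free of side effects. The profiles so obtained are the edges of a bipartite graph of large average degree. This graph may have no short cycles, but it contains a short subdivision of any small circuit. Finally, we design a game whose equilibria solve the circuit however its wires are subdivided.

%----------------------------------------------------------------------
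\appendix

\section{Proofs}\label{ap:proofs}

We use two theorems of the alternative for finitely many linear forms on a real vector space \citep[Section~7.8]{Sch}. By Gordan's theorem, if no vector makes all the forms positive, then a nontrivial nonnegative combination of them vanishes. By Stiemke's theorem, if no vector makes all of them nonpositive and one of them negative, then a combination with strictly positive coefficients vanishes.

\subsection*{Proofs of Section~\ref{ss:hier}}

A \emph{flow} is a function $\phi$ on ordered pairs of adjacent profiles with $\phi_{st}=-\phi_{ts}$. The map $g\mapsto\Delta(g)$ sends games to flows and has kernel $\NSG$. We fix an orientation of each edge $e$, so that $\phi_{e}$, $\Delta_{e}$, and $d_{e}$ are defined.

It is convenient to allow levels and weights that vary within a line. Given $\lambda\colon E\to\{1,\dots,r\}$ and $w\colon E\to(0,\infty)$, let $\X(w,\lambda)$ be the space of flows $\phi$ for which there are $\Psi_{1},\dots,\Psi_{r}$ with
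\begin{equation}\label{eq:X}
d_{e}\Psi_{k}=0\quad\text{if }\lambda(e)<k,
\qquad
d_{e}\Psi_{k}=w_{e}\phi_{e}\quad\text{if }\lambda(e)=k .
\end{equation}
Write $s\sim_{k}t$ if $s$ and $t$ are connected by edges of level at most $k$. The relation $\sim_{0}$ is equality.

\begin{lemma}\label{le:dimX}
We have $\dim\X(w,\lambda)=|S|-1$.
\end{lemma}

\begin{proof}
Let $N_{k}$ be the number of classes of $\sim_{k}$. The function $\Psi_{k}$ ranges over the functions that are constant on the classes of $\sim_{k-1}$, and it determines $\phi$ on the edges of level $k$. It gives the zero flow there exactly when it is constant on the classes of $\sim_{k}$. So the dimension is $\sum_{k}(N_{k-1}-N_{k})=N_{0}-N_{r}=|S|-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:hier}]
Give each edge the level and weight of its line. Every flow in $\X(\gamma,\lambda)$ comes from a game: on a line $\ell$ of player $i$ with level $k$, put $g^{i}=\Psi_{k}/\gamma(\ell)$. Thus $\Delta$ maps $\PG(\gamma,\lambda)$ onto $\X(\gamma,\lambda)$, and Lemma~\ref{le:dimX} gives the dimension.

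A profitable deviation along a line of level $k$ increases $\Psi_{k}$ and leaves $\Psi_{k+1},\dots,\Psi_{r}$ unchanged. Hence it increases $(\Psi_{r},\dots,\Psi_{1})$ lexicographically, which proves the finite improvement property.

Finally, let $\gamma_{\varepsilon}(\ell)=\varepsilon^{-\lambda(\ell)}\gamma(\ell)$. Given $g\in\PG(\gamma,\lambda)$, define $g_{\varepsilon}$ on a line $\ell$ of player $i$ with level $k$ by
\[
g_{\varepsilon}^{i}=g^{i}+\frac{1}{\gamma(\ell)}\sum_{j<k}\varepsilon^{k-j}\Psi_{j}.
\]
Then $g_{\varepsilon}$ is $\gamma_{\varepsilon}$-potential, with potential $\sum_{j=1}^{r}\varepsilon^{-j}\Psi_{j}$, and $g_{\varepsilon}\to g$ as $\varepsilon\downarrow0$. Since the dimensions agree, $\PG(\gamma_{\varepsilon})\to\PG(\gamma,\lambda)$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:largest}}

For any real vector $q=(q_{st})$ indexed by the ordered pairs of adjacent profiles, define the linear forms
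\[
f_{s}(q)=\sum_{t}q_{st}\Delta_{st},\qquad s\in S .
\]
The form $f_{s}(q)$ depends only on the block $q_{s}=(q_{st})_{t}$. If $q\ge0$ and $s$ is a pure equilibrium of $g$, then $f_{s}(q)(g)\le0$. Let $F_{q}\colon\G\to\R^{S}$ be the map with coordinates $f_{s}(q)$. For positive $q$, its kernel is $\HG(q)$.

\begin{lemma}\label{le:harm}
Let $q$ be a system of rates.
\begin{enumerate}[\upshape(a)]
\item Either $F_{q}$ is onto, or its image is $\{y:\sum_{s}\pi_{s}y_{s}=0\}$ for some strictly positive $\pi$. In the second case the rates $\pi_{s}q_{st}$ are balanced. If $q$ is balanced, the second case occurs with $\pi\equiv1$.
\item A game in $\HG(q)$ with the finite improvement property is nonstrategic.
\item If $V$ guarantees pure equilibria and $V+\HG(q)=\G$, then $F_{q}$ is not onto and $V$ has full range.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the coefficient of $g^{i}(s)$ in $\sum_{t}\pi_{t}f_{t}(q)$. It shows that $\pi$ annihilates the image of $F_{q}$ if and only if
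\[
\sum_{t\in\ell\setminus\{s\}}\pi_{t}q_{ts}=\pi_{s}\sum_{t\in\ell\setminus\{s\}}q_{st}
\qquad\text{for every line $\ell$ and every $s\in\ell$.}
\]
This says that the restriction of $\pi$ to each line is invariant for the irreducible Markov chain with rates $q$ on that line. So each restriction is a multiple of a fixed positive vector. As $\Gamma$ is connected, $\pi$ is determined by any one of its coordinates, and it is zero, strictly positive, or strictly negative. All assertions follow.

(b) Suppose that $g\in\HG(q)$ has a positive gain from $s$ to $t$. Then some gain at $t$ is negative. Since $f_{t}(q)(g)=0$, another gain at $t$ is positive. Continuing in this way produces a cycle of positive gains.

(c) We have $F_{q}(V)=F_{q}(\G)$. A game $g$ with $F_{q}(g)$ strictly positive has no pure equilibrium, so $F_{q}$ is not onto. Fix $s$. By (a), some $g\in V$ has $f_{t}(q)(g)>0$ for all $t\ne s$. The only pure equilibrium of this game is $s$.
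\end{proof}

In the next four lemmas, $V$ guarantees pure equilibria and has full range. We regard $\Delta_{st}$ and $f_{s}(q)$ as forms on $V$, and we let $W\subset V^{*}$ be the span of the gains. Then
\begin{equation}\label{eq:dimW}
\dim V=\dim W+\dim(V\cap\NSG).
\end{equation}
For $q\ge0$, no game in $V$ makes all the $f_{s}(q)$ positive. By Gordan's theorem,
\begin{equation}\label{eq:gordan}
\sum_{s}\pi_{s}f_{s}(q)=0\qquad\text{for some $\pi\ge0$, $\pi\ne0$, depending on $q$.}
\end{equation}

\begin{lemma}\label{le:bound}
There is $q$ such that, for every $s$, the family $(f_{t}(q))_{t\ne s}$ spans $W$. In particular, $\dim W\le|S|-1$.
\end{lemma}

\begin{proof}
Let $\varrho$ be the largest rank of the family $(f_{t}(q))_{t\in S}$ over all real $q$. Rank is detected by minors, which are polynomials in $q$. So this rank is attained on an open dense set.

Fix $s$, and take $g\in V$ whose only pure equilibrium is $s$. Each $t\ne s$ has a positive gain in $g$. Hence there is a nonempty open set of positive $q$ with $f_{t}(q)(g)>0$ for all $t\ne s$. Choose $q$ in this set at which the rank is $\varrho$. Evaluating \eqref{eq:gordan} at $g$ shows that $\pi_{s}>0$. Therefore $(f_{t}(q))_{t\ne s}$ has rank $\varrho$ at this $q$, and so it has rank $\varrho$ on an open dense set.

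Take $q$ in the intersection of these sets over all $s$. The $|S|$ subfamilies then span one and the same space $W'$, of dimension $\varrho$. Suppose that some gain $\Delta_{su}$ lies outside $W'$. Change the block $q_{s}$ so that $f_{s}(q)$ becomes $\Delta_{su}$. This gives a family of rank $\varrho+1$, which is impossible. Hence $W'=W$.
\end{proof}

Assume from now on that $\dim W=|S|-1$. Call a set $B\subset E$ a \emph{basis} if $(\Delta_{e})_{e\in B}$ is a basis of $W$. Determinants in $W$ are taken with respect to any fixed ordered basis of $W$. Determinants of the forms $d_{e}$ are taken with respect to the forms $\Psi\mapsto\Psi(t)-\Psi(o)$, $t\ne o$, where $o$ is a fixed profile. For $|B|=|S|-1$, the determinant $\det(d_{e})_{e\in B}$ is $\pm1$ if $B$ is a spanning tree of $\Gamma$, and it is $0$ otherwise.

\begin{lemma}\label{le:trees}
Every basis is a spanning tree. Moreover, as $B$ ranges over the spanning trees, the ratios $\det(\Delta_{e})_{e\in B}/\det(d_{e})_{e\in B}$ are all nonnegative or all nonpositive.
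\end{lemma}

\begin{proof}
Number the profiles $1,\dots,|S|$ and put $D_{s}(q)=(-1)^{s}\det(f_{t}(q))_{t\ne s}$. Then $\sum_{s}D_{s}(q)f_{s}(q)=0$. The polynomial $D_{s}$ is nonzero by Lemma~\ref{le:bound}. It does not depend on $q_{s}$, and it is linear in each other block.

\emph{Step 1: the $D_{s}$ have a common constant sign.} Call $q>0$ \emph{regular} if no $D_{s}(q)$ vanishes. At a regular $q$, the linear relation among the $f_{s}(q)$ is unique up to a factor. By \eqref{eq:gordan}, all the $D_{s}(q)$ then have the same sign, which we denote by $\sigma(q)$.

Given positive $q$ and $q'$, let $q^{(j)}$ have the first $j$ blocks of $q'$ and the remaining blocks of $q$. For a dense set of pairs $(q,q')$, all the $q^{(j)}$ are regular. Since $D_{j}(q^{(j-1)})=D_{j}(q^{(j)})$, we have $\sigma(q^{(j-1)})=\sigma(q^{(j)})$ for each $j$, and so $\sigma(q)=\sigma(q')$. By continuity, $D_{s}(q)D_{t}(q')\ge0$ for all $s,t$ and all $q,q'\ge0$. After changing the orientation of $W$ if necessary,
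\begin{equation}\label{eq:sign}
D_{s}(q)\ge0\qquad\text{for all $s$ and all $q\ge0$.}
\end{equation}

\emph{Step 2: cycles contribute nothing.} Let $\tau$ assign a neighbor $\tau(t)$ to each $t\ne s$. Write $D_{s}(\tau)$ for the value of $D_{s}$ at the indicator of the pairs $(t,\tau(t))$. Thus
\[
D_{s}(\tau)=(-1)^{s}\det(\Delta_{t\tau(t)})_{t\ne s}.
\]
Suppose that $\tau$ has a cycle of length $j$. Reversing the cycle changes the sign of $j$ of the forms and permutes them cyclically. So it multiplies the determinant by $(-1)^{j}(-1)^{j-1}=-1$. By \eqref{eq:sign}, $D_{s}(\tau)=0$. If $\tau$ has no cycle, it is a spanning tree directed toward $s$.

\emph{Step 3: bases are trees.} Since $D_{s}$ is multilinear and nonzero, some $D_{s}(\tau)$ is nonzero. By Step 2, some spanning tree is a basis. Any two bases are connected by a sequence of single exchanges. So if some basis is not a spanning tree, there is such a basis $B$ that differs from a spanning tree by one exchange. The graph $(S,B)$ then has two components: a tree, and a component with exactly one cycle. Choose $s$ in the first. Direct the tree toward $s$, and direct the other component toward and around its cycle. This exhibits $B$ as a map $\tau$ with a cycle, which contradicts Step 2.

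\emph{Step 4: signs.} The ratio in the statement does not depend on the order or orientation of the edges. Direct the spanning tree $B$ toward $o$, and list its edges by their tails. After ordering the profiles by their distance from $o$ in $B$, the matrix of $(d_{t\tau(t)})_{t\ne o}$ is triangular with diagonal entries $-1$. So its determinant is $(-1)^{|S|-1}$, whatever $B$ is. Now apply \eqref{eq:sign} with $s=o$.
\end{proof}

\begin{lemma}\label{le:levels}
There are levels $\lambda$ and weights $w$ on $E$ such that $\Delta(V)=\X(w,\lambda)$.
\end{lemma}

\begin{proof}
Fix a basis $T$, which is a spanning tree. For $e\notin T$ write
\[
\Delta_{e}=\sum_{f\in T}a_{ef}\Delta_{f},\qquad d_{e}=\sum_{f\in T}b_{ef}d_{f}.
\]
The minor of $a$ with rows $I$ and columns $J$ is $\pm\det(\Delta_{e})_{e\in B}/\det(\Delta_{e})_{e\in T}$, where $B=(T\setminus J)\cup I$. The same formula, with the same sign, holds for $b$ and the forms $d_{e}$. So all minors of $b$ belong to $\{0,\pm1\}$. By Lemma~\ref{le:trees}, a minor of $a$ vanishes whenever the corresponding minor of $b$ does, and $a_{ef}=\rho_{ef}b_{ef}$ with $\rho_{ef}\ge0$.

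Form a bipartite graph with vertex set $E$ by \emph{linking} $e\notin T$ to $f\in T$ when $b_{ef}\ne0$. Call the link \emph{live} if $\rho_{ef}>0$ and \emph{dead} otherwise. Let $e_{1}f_{1}\cdots e_{j}f_{j}$ be a chordless cycle of links, and put $e_{j+1}=e_{1}$. The corresponding minor of $b$ is a sum of two terms equal to $\pm1$. It cannot be $\pm2$, so the terms cancel. The minor of $a$ therefore vanishes too, which means that
\begin{equation}\label{eq:binomial}
\prod_{h=1}^{j}\rho_{e_{h}f_{h}}=\prod_{h=1}^{j}\rho_{e_{h+1}f_{h}} .
\end{equation}

Now draw an arc $e\to f$ with multiplier $\rho_{ef}$ for every link. For every live link, also draw an arc $f\to e$ with multiplier $1/\rho_{ef}$. We claim that the product of the multipliers along every directed cycle is $1$. This is clear for cycles of length two. Consider a shortest counterexample. By \eqref{eq:binomial}, it has a chord. A live chord splits it into two shorter directed cycles, whose products multiply to the original product. A dead chord $e\to f$, followed by the part of the cycle from $f$ to $e$, is a shorter directed cycle with product $0$. Both cases contradict minimality, and the claim follows.

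In particular, no dead link lies on a directed cycle. Numbering the strongly connected components in reverse topological order gives levels $\lambda$ with $\lambda(e)=\lambda(f)$ for live links and $\lambda(e)>\lambda(f)$ for dead links. The claim also gives positive numbers $w_{e}$ with $\rho_{ef}=w_{f}/w_{e}$ on live links. Hence, for $e\notin T$,
\begin{equation}\label{eq:layer}
w_{e}\Delta_{e}=\sum_{f\in T:\ \lambda(f)=\lambda(e)}b_{ef}\,w_{f}\Delta_{f},
\qquad\text{and}\qquad
b_{ef}=0\ \text{ if }\lambda(f)>\lambda(e).
\end{equation}

Let $g\in V$. Since $T$ is a spanning tree, we can choose $\Psi_{k}$ so that $d_{f}\Psi_{k}=w_{f}\Delta_{f}(g)$ on the edges $f\in T$ of level $k$, and $d_{f}\Psi_{k}=0$ on the other edges of $T$. By \eqref{eq:layer}, these functions satisfy \eqref{eq:X} with $\phi=\Delta(g)$. So $\Delta(V)\subset\X(w,\lambda)$, and both spaces have dimension $|S|-1$.
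\end{proof}

\begin{lemma}\label{le:lines}
The space $V$ is contained in a hierarchical potential space.
\end{lemma}

\begin{proof}
Take $w$ and $\lambda$ from Lemma~\ref{le:levels}, with levels in $\{1,\dots,r\}$. Every $\phi\in\X(w,\lambda)$ comes from a game. Hence
\begin{equation}\label{eq:triangle}
\phi_{ts}=\phi_{tu}+\phi_{us}\qquad\text{for distinct $s,t,u$ on a common line.}
\end{equation}
Call an edge $st$ of level $k$ \emph{active} if $s\not\sim_{k-1}t$. By \eqref{eq:X}, all flows in $\X(w,\lambda)$ vanish on inactive edges.

Suppose that a line $\ell$ contains an active edge $st$, of level $k$. Consider the flow $\phi$ for which $\Psi_{k}$ is the indicator of the $\sim_{k-1}$ class of $s$ and the other $\Psi_{j}$ are zero. Let $u\in\ell\setminus\{t\}$ with $u\not\sim_{k-1}s$. Then $\phi_{ts}=1/w_{st}$ and $\phi_{tu}=0$, so $\phi_{us}=1/w_{st}$ by \eqref{eq:triangle}. Thus $su$ also has level $k$ and weight $w_{st}$.

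The pairs in $\ell$ that are inequivalent under $\sim_{k-1}$ form a connected graph on $\ell$. The argument just given passes from any edge of this graph to any edge that meets it. So all its edges have level $k$ and a common weight, which we call $\gamma(\ell)$. Assign level $k$ to $\ell$.

Let $g\in V$, and let $\Psi_{1},\dots,\Psi_{r}$ be as in \eqref{eq:X}. The identity $\gamma(\ell)\Delta_{uv}(g)=d_{uv}\Psi_{k}$ holds for inequivalent $u,v\in\ell$. By \eqref{eq:triangle}, it holds for all $u,v\in\ell$. Also, $\ell$ lies in one class of $\sim_{k}$, so $\Psi_{j}$ is constant on $\ell$ for $j>k$.

Finally, give level $r+1$ and weight $1$ to the lines without active edges, and put $\Psi_{r+1}=0$. Both conditions of Definition~\ref{de:hier} now hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
The inequality follows from \eqref{eq:dimW} and Lemma~\ref{le:bound}. If equality holds, then $\dim W=|S|-1$. By Lemma~\ref{le:lines}, $V$ lies in a hierarchical potential space. The two have the same dimension, so they coincide.

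Conversely, let $V$ be a hierarchical potential space. By Proposition~\ref{pr:hier}, it has dimension $\dP$ and guarantees pure equilibria. Let $q$ be any balanced system of rates, such as the unit rates. By Lemma~\ref{le:harm}(a) and (b), the space $\HG(q)$ has codimension $|S|-1$ and meets $V$ in $\NSG$. Hence
\begin{equation}\label{eq:complement}
V+\HG(q)=\G,\qquad V\cap\HG(q)=\NSG .
\end{equation}
By Lemma~\ref{le:harm}(c), $V$ has full range.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:ordinal}]
(a) Let $q$ be the unit rates. By Lemma~\ref{le:harm}, $\HG(q)$ has codimension $|S|-1$ and $V\cap\HG(q)\subset\NSG$. So $\dim V\le\dP$, and equality implies $V+\HG(q)=\G$. In that case $V$ has full range by Lemma~\ref{le:harm}(c), and Theorem~\ref{th:pure} applies. The converse is in Proposition~\ref{pr:hier}.

(b) An ordinal potential implies the finite improvement property. So the bound holds, and in the case of equality $V=\PG(\gamma,\lambda)$. Suppose that $\lambda$ is not constant, and let $k$ be its smallest value. The graph $\Gamma$ is $2$-connected, so any two of its edges lie on a common cycle. Hence some cycle contains an edge $st$ of level $k$ followed by an edge $tu$ of higher level. Take a game in $V$ for which $\Psi_{k}$ is the indicator of $t$ and the other $\Psi_{j}$ are zero. Along the cycle, the gain from $s$ to $t$ is positive and all other gains vanish. This game has no ordinal potential, a contradiction. So $V=\PG(\gamma)$. The converse is clear.

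(c) One implication is in Proposition~\ref{pr:hier}. For the other, a limit of spaces $\PG(\gamma)$ has dimension $\dP$. Its games have the finite improvement property, because a cycle of positive gains survives small perturbations. Now apply (a).
\end{proof}

\subsection*{Proofs of Section~\ref{ss:decomp}}

\begin{proof}[Proof of Theorem~\ref{th:decomp}]
Assume (b). At a pure equilibrium $s$ of a game in $\HG(q)$, a positive combination of the nonpositive gains vanishes. So $s$ is a profile of complete indifference. The rest of (a), and the last assertion of the theorem, follow from Proposition~\ref{pr:hier} and \eqref{eq:complement}.

Assume (a). For each $s$, no game in $H$ makes all gains at $s$ nonpositive and one of them negative. By Stiemke's theorem there are rates $q$ with $H\subset\HG(q)$. Then $P+\HG(q)=\G$. By Lemma~\ref{le:harm}(c), $P$ has full range and $F_{q}$ is not onto. By Lemma~\ref{le:harm}(a), we may replace $q$ by balanced rates without changing $\HG(q)$, and this space has codimension $|S|-1$. Theorem~\ref{th:pure} gives $\dim P\le\dP$. Therefore
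\[
|S|-1=\operatorname{codim}\HG(q)\le\operatorname{codim}H=\dim P-\dim(P\cap H)\le\dP-\dim\NSG=|S|-1 .
\]
All these inequalities are equalities. Hence $H=\HG(q)$ and $\dim P=\dP$, and Theorem~\ref{th:pure} identifies $P$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:quant}}

Put $\Lambda=\lceil\log_{2}(2m)\rceil$, so that $2\le\Lambda\le3\log_{2}m$. A \emph{slice} is obtained by choosing two players and fixing a pure strategy for each of the others. We call the strategies of the two players \emph{rows} and \emph{columns}, and the profiles of the slice \emph{cells}. Cells are viewed as edges of the complete bipartite graph between rows and columns. The \emph{payoff pair} of a game at a cell consists of the payoffs of the two chosen players.

The first lemma finds many cells whose payoff pairs can be set almost independently.

\begin{lemma}\label{le:cells}
Let $0<\eta\le1$ and $D\ge1$ be rational. Let $V\subset\G_{m}$ be given by a rational basis, and suppose that
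\[
\dim V\ge m^{n}+16n^{2}\Lambda D\eta^{-2}m^{n-1}.
\]
Then $m\ge16\eta^{-2}$, and the following can be computed in polynomial time:
\begin{enumerate}[\upshape(i)]
\item a slice, a set $X$ of rows and columns, and a set $F$ of cells with both ends in $X$, such that $|F|>D|X|$;
\item for each $e\in F$, games $h_{e},h'_{e}\in V$ with payoffs in $[-m,m]$, whose payoff pairs at $e$ are $(1,0)$ and $(0,1)$, respectively, and whose payoff pairs at every other cell with both ends in $X$ lie in $[-\eta,\eta]^{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the slice.} Let $\Pi$ be the orthogonal projection onto $V$, for the standard inner product of $\G_{m}=\R^{nm^{n}}$. It is a rational matrix, computable in polynomial time. For a profile $s$, let $\Pi_{s}$ be the $n\times n$ principal submatrix indexed by the payoffs at $s$. Its eigenvalues $\xi_{1},\dots,\xi_{n}$ lie in $[0,1]$, and $\sum_{s}\tr\Pi_{s}=\dim V$. We have
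\[
\sum_{i<j}\xi_{i}\xi_{j}\ge\sum_{i}\xi_{i}-1 ,
\]
because the difference is affine in each variable and nonnegative at the vertices of the cube. The left-hand side is the sum of the $2\times2$ principal minors of $\Pi_{s}$. So the sum of these minors over all profiles is at least $\dim V-m^{n}$.

For a cell $e$ of a slice, let $Q_{e}$ be the $2\times2$ principal submatrix of $\Pi$ indexed by the payoff pair at $e$. There are fewer than $n^{2}m^{n-2}/2$ slices. Hence in one of them
\[
\sum_{e}\det Q_{e}>32\Lambda Dm\eta^{-2}.
\]
Sort these determinants as $\tau_{1}\ge\dots\ge\tau_{m^{2}}\ge0$. Since $\sum_{j\le m^{2}}1/j\le2\Lambda$, some $j$ satisfies $j\tau_{j}>16Dm\eta^{-2}$. Let $\tau=\tau_{j}$, and let $F_{0}$ consist of the first $j$ cells. Then
\begin{equation}\label{eq:F0}
\tau|F_{0}|>16Dm\eta^{-2},\qquad \det Q_{e}\ge\tau\quad\text{for }e\in F_{0}.
\end{equation}
As $\tau\le1$ and $|F_{0}|\le m^{2}$, this gives $m\ge16\eta^{-2}$ and $\tau\ge1/m$.

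\emph{Step 2: interpolating games.} Let $e\in F_{0}$. Both eigenvalues of $Q_{e}$ are at most $1$, so both are at least $\tau$. Let $J\colon\R^{2}\to\G_{m}$ be the inclusion of the two coordinates of the payoff pair at $e$, so that $Q_{e}=J^{\top}\Pi J$. For a unit vector $y\in\R^{2}$, the game $h=\Pi JQ_{e}^{-1}y$ belongs to $V$ and satisfies
\[
J^{\top}h=y,\qquad\|h\|^{2}=y^{\top}Q_{e}^{-1}y\le1/\tau\le m .
\]
Define $h_{e}$ and $h'_{e}$ by taking $y=(1,0)$ and $y=(0,1)$.

Say that a cell $f\ne e$ is \emph{disturbed} by $e$ if the payoff pair at $f$ of $h_{e}$ or of $h'_{e}$ is outside $[-\eta,\eta]^{2}$. By the norm bound, $e$ disturbs at most $2/(\tau\eta^{2})$ cells. For each of them, select an end that is not an end of $e$. Let $Z_{e}$ be the set of selected rows and columns.

\emph{Step 3: sampling.} Put each row and column in $X$ independently with probability $p=\tau\eta^{2}/4$. Let $F$ be the set of $e\in F_{0}$ such that both ends of $e$ are in $X$ and $Z_{e}\cap X=\emptyset$. Then (ii) holds. Since $p|Z_{e}|\le1/2$, inequality \eqref{eq:F0} gives
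\[
\mathbb{E}|F|\ge\frac{p^{2}|F_{0}|}{2}=\frac{p\,\eta^{2}\tau|F_{0}|}{8}>2Dmp=D\,\mathbb{E}|X| .
\]
The expectation of $|F|-D|X|$, conditional on the choices made for any set of rows and columns, is computable in polynomial time. Fix the choices one at a time so that this expectation never decreases. The resulting set $X$ satisfies $|F|>D|X|$.
\end{proof}

The second lemma lays out a directed graph on the cells of $F$.

\begin{lemma}\label{le:paths}
Let $F$ be a bipartite graph on a set $X$ of at most $2m$ rows and columns. Let $\mathcal{D}$ be a directed graph without loops or parallel arcs, with at most $\kappa$ nodes and arcs in total. Suppose that $|F|>40\Lambda^{4}\kappa|X|$. Then one can find in polynomial time
\begin{enumerate}[\upshape(i)]
\item for each node $v$, an edge of $F$ joining a row $r_{v}$ to a column $c_{v}$, these edges being pairwise disjoint;
\item for each arc $(u,v)$, a path in $F$ from $r_{u}$ to $c_{v}$.
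\end{enumerate}
The interiors of the paths are disjoint from each other and from the edges in {\upshape(i)}. At most $8\Lambda^{2}\kappa$ vertices are used in all.
\end{lemma}

\begin{proof}
Put
\[
R=4\Lambda^{2},\qquad M=2R\kappa,\qquad D_{0}=5\Lambda M,\qquad \alpha=\frac{1}{4\Lambda},\qquad \varphi(x)=x\log_{2}x .
\]
Call a nonempty subgraph with $N$ vertices \emph{dense} if it has more than $D_{0}\varphi(N)$ edges. Since $D_{0}\Lambda=40\Lambda^{4}\kappa$, the graph $F$ is dense. We show that, from any dense subgraph $G$, we can obtain in polynomial time either the required configuration or a dense subgraph with fewer vertices. This proves the lemma.

Let $G$ have $N$ vertices. Necessarily $N\ge2$. As $\varphi(N)-\varphi(N-1)\ge1$, deleting a vertex of degree at most $D_{0}$ leaves a dense graph. So assume that all degrees exceed $D_{0}$. Choose the edges in (i) greedily. Then treat the arcs one at a time, looking for a path of length at most $2R$ whose interior avoids the vertices already used. If all these searches succeed, at most $M$ vertices are used and we are done.

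Suppose that a search fails. Let $Z$ be the set of used vertices other than the two endpoints, so that $|Z|\le M$. In $G-Z$, the balls of radius $R$ around the two endpoints are disjoint. One of them has at most $N/2$ vertices. Let $B_{j}$ be the ball of radius $j$ around that endpoint. Then $|B_{1}|\ge D_{0}-M\ge M/\alpha$. Also $(1+\alpha)^{R}\ge2^{\Lambda}\ge N$. Hence there is $j$ with $1\le j<R$ and $|B_{j+1}|\le(1+\alpha)|B_{j}|$. Put $\beta=|B_{j}|$.

Every edge of $G$ belongs to the subgraph $G_{1}$ induced on $B_{j+1}\cup Z$ or to the subgraph $G_{2}=G-B_{j}$. Their numbers of vertices satisfy
\[
N_{1}\le(1+2\alpha)\beta\le\frac{5N}{8},\qquad N_{2}=N-\beta .
\]
Since $\log_{2}(8/5)>1/2$ and $2\alpha\log_{2}N\le1/2$,
\[
\varphi(N_{1})\le(1+2\alpha)\beta\Bigl(\log_{2}N-\frac12\Bigr)\le\beta\log_{2}N,
\qquad
\varphi(N_{2})\le(N-\beta)\log_{2}N .
\]
Thus $\varphi(N_{1})+\varphi(N_{2})\le\varphi(N)$. So one of $G_{1}$ and $G_{2}$ is dense, and both have fewer vertices than $G$.
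\end{proof}

We now construct the games to be laid out. A \emph{network} is a directed graph, without loops or parallel arcs, with a real weight $\omega_{uv}$ on each arc. Write $[x]_{+}=\max\{x,0\}$. A \emph{$\theta$-solution} of a network is a nonnegative vector $z$ such that
\[
\Bigl|z_{v}-\Bigl[1-\sum_{u}\omega_{uv}z_{u}\Bigr]_{+}\Bigr|\le\theta\qquad\text{for every node $v$.}
\]

Given an instance of $\PC$ with $k$ nodes, its \emph{base network} contains these nodes and is defined as follows.
\begin{itemize}[leftmargin=2em]
\item For a NOR gate, draw an arc of weight $2$ from each input to the output.
\item For a PURIFY gate with input $u$ and outputs $v,w$, add two nodes $v',w'$. Draw arcs $u\to v'\to v$ with weights $4$ and $2$, and arcs $u\to w'\to w$ with weights $2$ and $4$.
\end{itemize}
The base network has at most $2k$ nodes and $2k$ arcs. The incoming weights at each node add up to at most $4$.

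\begin{lemma}\label{le:base}
Let $z$ be a $\frac1{10}$-solution of the base network. Give a circuit node $u$ the value $0$ if $z_{u}\le\frac1{10}$, the value $1$ if $z_{u}\ge\frac12$, and the value $\bot$ otherwise. This solves the instance.
\end{lemma}

\begin{proof}
Consider a NOR gate. If both inputs are at most $\frac1{10}$, the output is at least $1-\frac4{10}-\frac1{10}=\frac12$. If some input is at least $\frac12$, the output is at most $\frac1{10}$.

For a PURIFY gate we have the four implications
\begin{align*}
z_{u}\le\tfrac1{10}&\ \Rightarrow\ z_{v'}\ge\tfrac12\ \Rightarrow\ z_{v}\le\tfrac1{10},
&z_{u}\ge\tfrac14&\ \Rightarrow\ z_{v'}\le\tfrac1{10}\ \Rightarrow\ z_{v}\ge\tfrac7{10},\\
z_{u}\le\tfrac14&\ \Rightarrow\ z_{w'}\ge\tfrac25\ \Rightarrow\ z_{w}\le\tfrac1{10},
&z_{u}\ge\tfrac12&\ \Rightarrow\ z_{w'}\le\tfrac1{10}\ \Rightarrow\ z_{w}\ge\tfrac12 .
\end{align*}
So both outputs copy an input in $\{0,1\}$. In any case, either $v$ has value $1$ or $w$ has value $0$.
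\end{proof}

A \emph{stretching} of the base network replaces each arc by a directed path with $j\ge2$ new inner nodes, where $j$ may depend on the arc. The last arc of the path inherits the original weight. The other $j$ arcs have weight $1$, except that, when $j$ is odd, the first three have weights $-1$, $\frac12$, and $2$.

To a stretching with $L$ nodes we associate an $L\times L$ game $(A,B)$. It has a row $r_{v}$ and a column $c_{v}$ for each node $v$, and its nonzero entries are
\begin{equation}\label{eq:AB}
A(r_{v},c_{v})=1,\qquad B(r_{v},c_{v})=-1,\qquad B(r_{u},c_{v})=-\omega_{uv}\quad\text{for each arc $(u,v)$.}
\end{equation}
The absolute values of all entries add up to at most $6L$.

\begin{lemma}\label{le:game}
For any stretching, and any $\varepsilon\le1/(800L^{2})$, an $\varepsilon$-equilibrium of $(A,B)$ yields in polynomial time a solution of the instance.
\end{lemma}

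\begin{proof}
Let $(x,y)$ be an $\varepsilon$-equilibrium. Row $r_{v}$ earns $y_{v}$, and the best row earns at least $1/L$. So $x_{v}>0$ implies $y_{v}>0$, which in turn implies that column $c_{v}$ is within $\varepsilon$ of a best response. That column earns $-x_{v}-\sigma_{v}$, where $\sigma_{v}=\sum_{u}\omega_{uv}x_{u}$. Putting $\nu=\min_{v}(x_{v}+\sigma_{v})$, we obtain
\begin{equation}\label{eq:sandwich}
[\nu-\sigma_{v}]_{+}\le x_{v}\le[\nu+\varepsilon-\sigma_{v}]_{+}\qquad\text{for all $v$.}
\end{equation}

If the incoming weights of $v$ are positive, then $x_{v}\le[\nu+\varepsilon]_{+}$. This covers all base nodes. Any other node $v$ has a single incoming arc, of weight $-1$, from a base node. For such a node, $x_{v}\le2[\nu+\varepsilon]_{+}$. Since $\sum_{v}x_{v}=1$, it follows that $\nu\ge1/(2L)-\varepsilon\ge1/(4L)$. By \eqref{eq:sandwich}, the vector $z=x/\nu$ is a $\theta$-solution of the stretching, with $\theta=1/(200L)$.

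Consider the path that replaces an arc $(u,v)$, and let $t$ be the last of its $j$ inner nodes. We have $z_{u}\le1+\theta$, so $\zeta=\min\{z_{u},1\}$ is within $\theta$ of $z_{u}$. Without errors, the path would transmit $\zeta$ unchanged to $t$. Indeed, two arcs of weight $1$ give $\zeta\mapsto1-\zeta\mapsto\zeta$, and the three special arcs give
\[
\zeta\mapsto1+\zeta\mapsto\frac{1-\zeta}{2}\mapsto\zeta .
\]
Errors of size at most $\theta$ enter at $u$ and at each inner node. Any product of consecutive weights before $t$ has absolute value at most $2$. Hence
\[
|z_{t}-z_{u}|\le2(j+1)\theta+\theta\le4L\theta .
\]
The incoming weights of a base node add up to at most $4$. So the restriction of $z$ to the base nodes is a $(\theta+16L\theta)$-solution of the base network. As $\theta+16L\theta\le\frac1{10}$, Lemma~\ref{le:base} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quant}]
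Let $\mathcal{D}$ be the directed graph obtained by subdividing each arc of the base network twice. It has at most $\kappa=12k$ nodes and arcs in total. Put
\[
D=40\Lambda^{4}\kappa,\qquad\bar L=4\Lambda^{2}\kappa,\qquad\eta=\frac{1}{20000\,\bar L^{3}} .
\]
The quantity $16n^{2}\Lambda D\eta^{-2}$ is an absolute constant times $n^{2}k^{7}\Lambda^{17}$. So, for a suitable $C$, we can apply Lemma~\ref{le:cells} and then Lemma~\ref{le:paths}.

The path for an arc $(u,v)$ of $\mathcal{D}$ has the form
\[
r_{u},\ c_{1},\ r_{1},\ \dots,\ c_{j},\ r_{j},\ c_{v},\qquad j\ge0 .
\]
Subdivide that arc by $j$ further nodes, and give the $i$-th of them the row $r_{i}$ and the column $c_{i}$. Each arc of the base network is now replaced by a path with at least two inner nodes. Assigning weights as prescribed above gives a stretching with $L\le\bar L$ nodes. Its rows and columns are distinct elements of $X$, and every cell that appears in \eqref{eq:AB} belongs to $F$. Define
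\[
\tilde g=\sum_{e}\bigl(A(e)\,h_{e}+B(e)\,h'_{e}\bigr)\in V,\qquad g=\frac{\tilde g}{6\bar Lm},
\]
where the sum runs over the cells in \eqref{eq:AB}. By Lemma~\ref{le:cells}, the payoffs of $g$ lie in $[-1,1]$.

Take the subgame in which the two players of the slice are restricted to the rows and columns of the stretching, and the other players to their fixed strategies. On this subgame, each payoff of the two players in $\tilde g$ is within $6L\eta$ of the corresponding entry of $(A,B)$. Thus a $4m^{-2}$-equilibrium of the subgame of $g$ is an $\varepsilon$-equilibrium of $(A,B)$, with
\[
\varepsilon=\frac{24\bar L}{m}+12L\eta\le24\bar L\eta\le\frac{1}{800L^{2}} .
\]
Here we used $m\ge16\eta^{-2}\ge2/\eta$. By Lemma~\ref{le:game}, such an equilibrium yields a solution of the instance.

Suppose finally that $\OG\subset V$. Let $a^{i}(s)=3$ if $s^{i}$ is not available in the subgame, and $a^{i}(s)=0$ otherwise. The game $(g-a)/4$ belongs to $V$ and has payoffs in $[-1,1]$. In this game every unavailable strategy earns at least $1/4$ less than every available one. Since $m^{-2}<1/4$, an $m^{-2}$-equilibrium uses only available strategies. It is therefore a $4m^{-2}$-equilibrium of the subgame of $g$.
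\end{proof}

\subsection*{Proofs of Section~\ref{ss:threshold}}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Given an instance of $\PC$ with $k$ nodes, choose $m$, bounded by a polynomial in $k$, so large that the assumed bound on $\dim V_{m}$ holds and $m^{\delta}\ge Cn^{2}k^{7}(\log_{2}m)^{17}$. Compute a basis of $V_{m}$ and apply Theorem~\ref{th:quant}. This is a polynomial-time reduction to $\SubNash(\V)$, and to $\Nash(\V)$ when $\OG\subset V_{m}$. Membership in $\PPAD$ was recalled in Section~\ref{se:comp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:easy}]
Let $V_{m}$ consist of the games with the following properties. For $i\ge3$, the payoff $g^{i}$ depends only on $s^{i}$. The payoff $g^{2}$ is arbitrary. The payoff $g^{1}$ is arbitrary at profiles with $s^{1}\le K$, and it depends only on $s^{1}$ at the other profiles. This family is explicit, contains $\OG$, and has the stated dimension.

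Given a subgame, let each player $i\ge3$ use a best available strategy. Among the available strategies of player $1$ that exceed $K$, if there are any, keep only one with the highest payoff. Every equilibrium of the remaining two-player game, which has at most $K+1$ rows, gives an equilibrium of the subgame.

By Carath\'eodory's theorem, the column strategy of an equilibrium can be replaced by one that uses at most $K+2$ of its columns and gives each row the same payoff. The result is again an equilibrium. So it suffices to enumerate $O(2^{K}m^{K+2})$ pairs of supports and to solve a system of linear inequalities for each.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:count}]
For each $m$, let $V_{m}$ be the first of $V_{m}^{1},\dots,V_{m}^{r}$ that has the largest dimension. This is an explicit family $\V$. For large $m$,
\[
\dim V_{m}\ge\frac{nm^{n}-nm^{n-1}}{n-1}\ge m^{n}+m^{n-1/2}.
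\]
By Theorem~\ref{th:hard}, $\SubNash(\V)$ is $\PPAD$-hard. Polynomial-time algorithms for the $r$ given problems would solve it in polynomial time.
\end{proof}

%----------------------------------------------------------------------
%----------------------------------------------------------------------
\section{List of symbols}\label{ap:symbols}

\begin{longtable}{p{.16\textwidth}p{.78\textwidth}}
$\dP$ & dimension of the space of potential games\\
$d_{st}\Psi$ & difference $\Psi(t)-\Psi(s)$\\
$f_{s}(q)$ & combination of the gains at $s$ with coefficients $q_{st}$\\
$\G$, $\G_{m}$ & space of games, in general and with $m$ strategies per player\\
$\HG(q)$ & games that are harmonic for the rates $q$\\
$\ell$ & line of strategy profiles\\
$\NSG$ & nonstrategic games\\
$\OG$ & own-action games\\
$\PG(\gamma)$ & $\gamma$-potential games\\
$\PG(\gamma,\lambda)$ & hierarchical potential space, Definition~\ref{de:hier}\\
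$S$ & set of strategy profiles\\
$\V$ & family of subspaces $V_{m}\subset\G_{m}$\\
$W$ & span of the gains, as linear forms on $V$\\
$\X(w,\lambda)$ & space of flows defined by \eqref{eq:X}\\
$\Gamma=(S,E)$ & graph of unilateral deviations\\
$\gamma$ & co-measure vector\\
$\Delta_{st}$ & gain of the deviation from $s$ to $t$\\
$\Lambda$ & $\lceil\log_{2}(2m)\rceil$\\
$\lambda$ & level of a line or of an edge\\
$\Pi$ & orthogonal projection onto $V$\\
\end{longtable}

\end{document}
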